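# A DIRICHLET EIGENVALUE GOVERNS THE DYNAMIC REGRET OF ONLINE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rokhlin and Karapetyants (2025) proved the dynamic regret bound $O(\ln^2T+d\ln T+\sqrt{dTP})$ for online linear regression, where $P$ is the path length of the comparator. Later work reached the order $(dTP^2)^{1/3}$ up to logarithmic factors. We study the leading constant, for adversarial features from an arbitrary compact set and for path length in an arbitrary norm. For labels in $[-Y,Y]$, the minimax regret is asymptotic to $\frac32(\sigma Y^4TP^2)^{1/3}$, where $\beta/4\le\sigma\le\beta$ and $\beta$ is a principal Dirichlet eigenvalue of the dual unit ball. An explicit ensemble attains the constant $\beta$, with a logarithmic remainder and without knowing $T$, $P$ or $Y$. In the Euclidean case both $\sigma$ and $\beta$ equal $d/4+\Theta(d^{1/3})$.

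*Key words and phrases.* Online regression; dynamic regret; Dirichlet eigenvalue; minimax constant.

## 1. Introduction

An online forecaster predicts a stream of labels and is judged against a benchmark chosen in hindsight. When the data drift, the benchmark should be allowed to move. Dynamic regret [22] therefore compares the forecaster with a sequence $\mathbf u=(u_1,\dots,u_T)$, whose complexity is measured by its path length $P_T(\mathbf u)$.

For linear regression with the squared loss, the static problem is solved by the Vovk–Azoury–Warmuth (VAW) forecaster [2, 18]. Jacobsen and Cutkosky [7] added discounting and label hints $\tilde y_t$ to it. Rokhlin and Karapetyants [15, Theorem 3.2] combined discounted forecasters by a second VAW layer. For Euclidean bounds $\|x_t\|_2\le a$, $\|u_t\|_2\le R$ and for $|y_t|\le Y$, $|\tilde y_t|\le\tilde Y$, they obtained

$$R_T(\mathbf u)=O\Big(Y^2\ln^2T+d(Y+\tilde Y)^2\ln T+\sqrt{da(aR+Y)P_T(\mathbf u)\Delta^2_{1:T}}\Big),\tag{1.1}$$

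where $\Delta^2_{1:T}=\sum_t(y_t-\tilde y_t)^2$.

The curvature of the loss permits the faster rate $T^{1/3}P_T^{2/3}$, established for exp-concave losses by Baby and Wang [3]. Its dimension factor was reduced to $d$ in [21] and to $d^{2/3}$ in [19, 20]. The strongest result we know is that of Li et al. [9]. On a known bounded domain they obtain $O(d\ln^2T+(dTP_T^2)^{1/3}\ln^{4/3}T)$, together with a lower bound of order $(dTP_T^2)^{1/3}$ for moderate $P_T$. This leaves a logarithmic gap, and it does not identify the leading constant or its dependence on the geometry of the problem.

In this paper the path length is measured in any norm, and the features range over any compact spanning set. Theorem 3.4 gives an explicit ensemble. In the Euclidean case it needs no bounds on the data, and under the assumptions of (1.1) it satisfies

$$R_T(\mathbf u)\le\frac32\Big(\frac{j_{d/2-1}^2}{d}\,P_T(\mathbf u)^2\sum_{t=1}^T\|x_t\|_2^2(y_t-\tilde y_t)^4\Big)^{1/3}+O\big(d(Y+\tilde Y)^2\ln T\big).\tag{1.2}$$

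Here $j_\nu$ is the first positive zero of the Bessel function of order $\nu$. Theorem 4.4 shows that the minimax regret has an exact leading constant. Our ensemble is within a factor $4^{1/3}<1.59$ of it for every norm, feature set and dimension. In the Euclidean case the factor is $1+O(d^{-2/3})$.

Several ingredients are borrowed. Averaging the conjugate of a work function over the dual ball is the idea behind Sellke's functional Steiner point [16]; see also [1] for smoothed potentials. The density of least Fisher information on a ball is classical in minimax estimation [4]. One-step minimax predictions were used for drifting regression in [10], and adaptive clipping in [5, 7]. The lower bounds use the minimax duality of [14], the connection between regret and intrinsic volumes in [11], and the comparison of random projections with negative moments in [13].

## 2. Preliminaries

In round $t$ the forecaster receives $x_t\in\mathbb R^d$ and a hint $\tilde y_t\in\mathbb R$, predicts $\hat y_t\in\mathbb R$, and observes $y_t$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Put $\ell_t(w)=\frac12(\langle w,x_t\rangle-y_t)^2$ and

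$$R_T(\mathbf u)=\sum_{t=1}^T\Big(\tfrac12(\hat y_t-y_t)^2-\ell_t(u_t)\Big),\qquad P_T(\mathbf u)=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.$$

We also write $P^0_T(\mathbf u)=\|u_1\|+P_T(\mathbf u)$, $\Delta_t=y_t-\tilde y_t$, $D_t=\max_{s\le t}|\Delta_s|$ and $D_0=0$.

Let $K$ be the open unit ball of the dual norm $\|\cdot\|_*$. Let $\Phi$ be the set of even nonnegative $\phi\in H_0^1(K)$ with $\int\phi^2=1$, extended by zero outside $K$. For a compact feature set $\mathscr X$ spanning $\mathbb R^d$, define

$$J_\phi=\int\nabla\phi\,\nabla\phi^\top,\qquad\Lambda(\Sigma)=\inf_{\phi\in\Phi}\operatorname{tr}(\Sigma J_\phi),\qquad\beta=\max_{\Sigma\in\operatorname{conv}\{xx^\top:\,x\in\mathscr X\}}\Lambda(\Sigma).$$

By the Cauchy–Schwarz inequality, $x^\top J_\phi x$ is convex in the density $\phi^2$. So evenness is no restriction in the infimum, and for $\Sigma\succ0$ the number $\Lambda(\Sigma)$ is the principal Dirichlet eigenvalue of $-\operatorname{div}(\Sigma\nabla)$ on $K$. The same convexity and the minimax theorem give

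$$\beta=\min_{\phi\in\Phi}\max_{x\in\mathscr X}x^\top J_\phi x.\tag{2.1}$$

The minimum is attained by Rellich's theorem: since $\mathscr X$ spans $\mathbb R^d$, a minimizing sequence is bounded in $H^1_0(K)$.

For example, let $\mathscr X$ be the Euclidean ball of radius $a$. If the ground state $\phi$ of the Laplacian on $K$ has $J_\phi=\alpha I$, then (2.1) and the choice $\Sigma=a^2I/d$ show that $\beta=a^2\alpha$. For the Euclidean path length this gives

$$\beta=a^2\beta_d,\qquad\beta_d=j_{d/2-1}^2/d=d/4+O(d^{1/3}),\tag{2.2}$$

because $j_\nu=\nu+O(\nu^{1/3})$ [12, §10.21]. For the $\ell_1$ path length, $K$ is a cube and $\beta=\pi^2a^2/4$ in every dimension.

We use three known results. Below, $\omega_k$ is the volume of the Euclidean unit ball in $\mathbb R^k$.

*Mixability* [18]. For a probability measure $\rho$ on a closed interval $I$ of length $2D>0$, there is $\hat y\in I$ with

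$$\tfrac12(\hat y-y)^2\le-D^2\ln\int e^{-(z-y)^2/(2D^2)}\rho(dz)\quad\text{for all }y\in I.\tag{2.3}$$

*The formulas of Hadwiger* [6] *and Tsirelson* [17]. Let $L\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Gamma_k$ be a $k\times n$ standard Gaussian matrix. Then

$$(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(y,L)^2/2}dy=1+\sum_{k=1}^n\frac{\mathsf E\operatorname{vol}(\Gamma_kL)}{k!\,\omega_k}.\tag{2.4}$$

*Kuperberg's inequality* [8]. An origin-symmetric convex body $C\subset\mathbb R^k$ and its polar satisfy

$$\operatorname{vol}(C)\operatorname{vol}(C^\circ)\ge2^{-k}\omega_k^2.\tag{2.5}$$

## 3. An eigenvalue regret bound and the ensembled algorithm

In this section the features, hints and labels are unrestricted. Fix $\phi\in\Phi$, $v\in\mathbb R^d$ and $\lambda>0$. Let $p$ be a random vector with density $f^2$, where $f(p)=\lambda^{-d/2}\phi(p/\lambda)$. Then $\mathsf Ep=0$ and $\|p\|_*<\lambda$. For a convex $F:\mathbb R^d\to\mathbb R$ with $F\ge\lambda\|\cdot-v\|$, put

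$$\Psi(F)=\mathsf E\max_w\{\langle p,w\rangle-F(w)\}.$$

The maximum lies between $-F(0)$ and $\lambda\|v\|$, so $\Psi(F)$ is finite.

**Lemma 3.1.** *Let $x\in\mathbb R^d$, $\tilde y\in\mathbb R$, $\ell^y(w)=\frac12(\langle w,x\rangle-y)^2$ and $c=x^\top J_\phi x/(2\lambda^2)$. For every $F$ as above,*

$$\min_{z\in\mathbb R}\sup_{y\in\mathbb R}\Big\{\tfrac12(z-y)^2+\Psi(F+\ell^y)-c(y-\tilde y)^4\Big\}\le\Psi(F),\tag{3.1}$$

*and the minimizer is unique.*

*Proof.* For $x=0$ the minimizer is $z=0$ and equality holds. Let $x\ne0$, so that $c>0$.

(1) *Reduction to two labels.* The function $\Psi(F+\ell^y)+y^2/2$ is finite and convex in $y$, and $\Psi(F+\ell^y)\le\Psi(F)$. Hence the supremum is attained, and the maximizers are bounded locally uniformly in $z$. The supremum is strongly convex in $z$, so it has a unique minimizer $z$. By Danskin's formula, $z$ lies in the convex hull of the maximizing labels.

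Thus there is a random label $y$ with mean $z$ that takes at most two values, both maximizers. Take it independent of $p$ and put $\zeta=y-z$. It suffices to prove

$$\mathsf E\big[\tfrac12\zeta^2+\Psi(F+\ell^y)\big]-\Psi(F)\le c\,\mathsf E(y-\tilde y)^4.\tag{3.2}$$

This is clear if $\zeta=0$. Otherwise let $\zeta$ take the values $\zeta_-<\zeta_+$ with probabilities $\alpha_-,\alpha_+>0$, and put $\delta=\zeta_+-\zeta_-$.

(2) *Interpolation.* Put $m(w)=\langle w,x\rangle-z$ and

$$g(r)=\max_w\big\{\langle p,w\rangle-F(w)+r\zeta m(w)-\tfrac12r^2m(w)^2\big\},\qquad0\le r\le1.$$

The left side of (3.2) equals $\mathsf Eg(1)-\mathsf Eg(0)$. The expression in braces is at most $\lambda\|v\|+\zeta^2/2-(\lambda-\|p\|_*)\|w-v\|$. Comparing with $w=0$, we see that $g$ is uniformly bounded. For fixed $p,\zeta$ the maximizers stay in a compact set, so $g$ is Lipschitz in $r$.

For $r>0$, strict concavity in $m$ forces all maximizers to have the same value $m_r$ of $m$. This value depends on $(p,\zeta)$ only through $q=p+r\zeta x$. The envelope theorem gives $g'(r)=\zeta m_r-rm_r^2$. Therefore

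$$\mathsf E[g'(r)\mid q]=\mathsf E[\zeta\mid q]\,m_r-rm_r^2\le\frac{\mathsf E[\zeta\mid q]^2}{4r}.\tag{3.3}$$

(3) *Bounding the conditional mean.* Put $f_\pm(q)=f(q-r\zeta_\pm x)$. We have $\alpha_+\zeta_+=-\alpha_-\zeta_-=\alpha_+\alpha_-\delta$, and by the Cauchy–Schwarz inequality $\alpha_+\alpha_-(f_++f_-)^2\le\alpha_+f_+^2+\alpha_-f_-^2$. Hence

$$\begin{aligned}\mathsf E\big(\mathsf E[\zeta\mid q]^2\big)&=(\alpha_+\alpha_-\delta)^2\int\frac{(f_+^2-f_-^2)^2}{\alpha_+f_+^2+\alpha_-f_-^2}\le\alpha_+\alpha_-\delta^2\int(f_+-f_-)^2\\&\le\alpha_+\alpha_-\delta^4r^2\int\langle x,\nabla f\rangle^2=2c\,\alpha_+\alpha_-\delta^4r^2.\end{aligned}$$

Take expectations in (3.3) and integrate over $[\epsilon,1]$. The order of integration can be exchanged because $g'\le\zeta^2/(4\epsilon)$ there. Letting $\epsilon\to0$, we get

$$\mathsf Eg(1)-\mathsf Eg(0)\le c\,\alpha_+\alpha_-\delta^4/4.$$

Finally, $\delta$ is at most the sum of the two values of $|y-\tilde y|$. Hölder's inequality gives

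$$\alpha_+\alpha_-\delta^4\le(\alpha_+^{1/3}+\alpha_-^{1/3})^3\,\mathsf E(y-\tilde y)^4\le4\,\mathsf E(y-\tilde y)^4,$$

which proves (3.2). □

The expert $\mathscr A(v,\lambda)$ maintains the work functions

$$F_0(w)=\lambda\|w-v\|,\qquad F_t(w)=\min_u\{F_{t-1}(u)+\ell_t(u)+\lambda\|w-u\|\}.$$

They are finite and convex, and $F_t\ge F_0$. In round $t$ the expert predicts the minimizer $z_t$ in (3.1) for $F=F_{t-1}$, $x=x_t$, $\tilde y=\tilde y_t$. This prediction is a Borel function of $(v,\lambda)$.

**Lemma 3.2.** *For $V=\sum_{t=1}^T\Delta_t^4\,x_t^\top J_\phi x_t$ and every $\mathbf u$,*

$$R_T^{\mathscr A(v,\lambda)}(\mathbf u)\le\lambda\big(\|u_1-v\|+P_T(\mathbf u)\big)+\frac V{2\lambda^2}.\tag{3.4}$$

*Proof.* Since $\|p\|_*<\lambda$, we have $\Psi(F_t)=\Psi(F_{t-1}+\ell_t)$ and $\Psi(F_0)=\mathsf E\langle p,v\rangle=0$. Summing (3.1) over the rounds gives

$$\sum_t\tfrac12(z_t-y_t)^2+\Psi(F_T)\le\frac V{2\lambda^2}.$$

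As $\mathsf Ep=0$, we also have $-\Psi(F_T)\le F_T(u_T)\le\sum_t\ell_t(u_t)+\lambda(\|u_1-v\|+P_T(\mathbf u))$. □

We now remove the parameters $v$ and $\lambda$. The prior $\nu$ gives mass $1/2$ to an extra expert that predicts the hint. On the pairs $(v,\lambda)$ it has the density

$$\frac{(1+\|v\|)^{-d-1}(1+\lambda)^{-2}}{2\operatorname{vol}\{w:\|w\|\le1\}},$$

whose integral is $1/2$. Let a bar denote projection onto $I_t=[\tilde y_t-D_{t-1},\tilde y_t+D_{t-1}]$. For each expert put $\bar L_t=\sum_{s\le t}\frac12(\bar z_s-\bar y_s)^2$.

If $D_{t-1}=0$, the meta-learner predicts $\tilde y_t$. Otherwise it applies (2.3) on $I_t$ to the law of $\bar z_t$ under the weights proportional to $e^{-\bar L_{t-1}/D_{t-1}^2}d\nu$.

**Lemma 3.3.** *Suppose that a Borel family of experts satisfies (3.4) with some $V\ge0$. Then for every $\mathbf u$, with $P=P_T(\mathbf u)$, the meta-learner satisfies*

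$$\begin{aligned}R_T(\mathbf u)\le{}&\min\Big\{\frac32(VP^2)^{1/3},\ \frac12\Delta^2_{1:T}\Big\}+\frac52\\&+D_T^2\Big[\Big(\frac d2+1\Big)\ln(1+V)+(d+1)\ln(2+\|u_1\|)+\ln(1+P)+4\Big].\end{aligned}\tag{3.5}$$

*Proof.* (1) *The cost of aggregation.* The function $M_t(D)=-D^2\ln\int e^{-\bar L_t/D^2}d\nu$ is nondecreasing in $D$ by Jensen's inequality. While $D_{t-1}=0$, all clipped losses vanish and we put $M_t=0$; likewise $M_0=0$. By (2.3),

$$\tfrac12(\hat y_t-\bar y_t)^2\le M_t(D_t)-M_{t-1}(D_{t-1}).$$

We have $|y_t-\bar y_t|=D_t-D_{t-1}$ and $|\hat y_t-\bar y_t|\le2D_{t-1}$. So replacing $\bar y_t$ by $y_t$ increases the left side by at most $D_t^2-D_{t-1}^2$. Clipping does not increase the losses of the experts. Summing over $t$, we obtain for every Borel set $A$ of experts

$$R_T(\mathbf u)\le\sup_{\mathscr A\in A}R_T^{\mathscr A}(\mathbf u)+D_T^2\big(1-\ln\nu(A)\big).\tag{3.6}$$

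(2) *The choice of experts.* The hint expert has regret at most $\frac12\Delta^2_{1:T}$, which gives the second term of the minimum. For the first, put $\epsilon=(1+V)^{-1/2}$ and $\lambda_0=(V/(P+\epsilon))^{1/3}\le\sqrt{1+V}$. Take

$$A=\{\|v-u_1\|\le\epsilon,\ \ \lambda_0<\lambda\le\lambda_0+(1+P)^{-1}\}.$$

On $A$ the right side of (3.4) is at most $\frac32(V(P+\epsilon)^2)^{1/3}+1\le\frac32(VP^2)^{1/3}+\frac52$. Moreover,

$$\nu(A)\ge\frac{\epsilon^d}{18(2+\|u_1\|)^{d+1}(1+P)(1+V)}.$$

Substitute these bounds into (3.6) and use $1+\ln18<4$. □

**Theorem 3.4.** *For all data, all $T$ and all $\mathbf u$, the ensemble of the experts $\mathscr A(v,\lambda)$ satisfies (3.5) with $V=\sum_t\Delta_t^4\,x_t^\top J_\phi x_t$. In particular:*

*(a) If $\phi$ attains (2.1) and $x_t\in\mathscr X$, then $V\le\beta\sum_t\Delta_t^4$.*

*(b) For the Euclidean norm and the ground state $\phi$ of the unit ball, $V=\beta_d\sum_t\|x_t\|_2^2\Delta_t^4$. This algorithm depends only on $d$.*

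*Proof.* Combine Lemmas 3.2 and 3.3. Part (a) follows from (2.1), and part (b) from $J_\phi=\beta_dI$. □

*Remark 3.5.* Under the assumptions of (1.1) we have $P\le2RT$ and $V\le\beta_da^2D_T^2\Delta^2_{1:T}=O(T)$, so (1.2) follows. Since $\min\{A,B\}\le A^{3/4}B^{1/4}$, the minimum in (3.5) is also at most

$$(27\beta_d/16)^{1/4}\sqrt{aD_TP\Delta^2_{1:T}}.$$

Thus for $\tilde Y=O(Y)$ the theorem improves (1.1) at every path length. The factor $\sqrt d$ becomes $d^{1/4}$, the radius $R$ leaves the path term, and $\ln^2T$ disappears.

## 4. The minimax constant

Consider the following game with $n$ rounds. The adversary chooses $x_t\in\mathscr X$ and $\tilde y_t\in\mathbb R$, the forecaster predicts, and the adversary chooses $y_t\in[\tilde y_t-1,\tilde y_t+1]$. At the end the forecaster pays $\sup_{\mathbf u}\{R_n(\mathbf u)-\lambda P_n^0(\mathbf u)\}$. Let $U(n,\lambda)$ be the value of this game, and put

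$$\sigma=\sup_{n\ge1,\ \lambda>0}\frac{2\lambda^2U(n,\lambda)}n.\tag{4.1}$$

Lemma 3.2 with $v=0$ shows that $\sigma\le\beta$. We bound $\sigma$ from below through a Gaussian integral.

**Lemma 4.1.** *Fix $x_1,\dots,x_n\in\mathscr X$ and $\lambda>0$. For a label vector $y\in\mathbb R^n$ let $Q(y)=\min_{\mathbf u}\{\sum_t\ell_t(u_t)+\lambda P_n^0(\mathbf u)\}$. Then*

$$W:=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-Q(y)}dy\le\exp\frac{\sigma n}{2\lambda^2}.$$

*Proof.* Let the forecaster play optimally in the game with parameters $(nN,\lambda\sqrt N)$. Repeat each $x_t$ for $N$ rounds, with zero hints and independent uniform signs $\varepsilon_i$ as labels. Let $S_t$ be the sum of the labels in block $t$, divided by $\sqrt N$. Using comparators equal to $u_t/\sqrt N$ on block $t$, we get

$$\tfrac12\|S\|_2^2-Q(S)\le\frac{\sigma n}{2\lambda^2}+\sum_i\big(\varepsilon_i\hat y_i-\tfrac12\hat y_i^2\big).$$

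The exponential of the last sum has expectation at most one, since $\cosh z\le e^{z^2/2}$. Exponentiate, take expectations, and let $N\to\infty$. As $Q$ is continuous, the central limit theorem and Fatou's lemma give the claim. □

**Lemma 4.2.** *For every norm and every $\mathscr X$, we have $\sigma\ge\beta/4$.*

*Proof.* Take a list $x^1,\dots,x^m$ of nonzero points of $\mathscr X$ with $\Sigma=\frac1m\sum_ix^i(x^i)^\top\succ0$. The function $\Lambda$ is monotone and homogeneous. So, by rational approximation of the weights, $\Lambda=\Lambda(\Sigma)$ can be made arbitrarily close to $\beta$. It suffices to prove $\sigma\ge\Lambda/4$.

Fix an even $k$, and let the features cycle through the list $2^j>k$ times. Thus $n=m2^j$.

(1) *Passing to the polar body.* The set $L=\{(\langle u_t,x_t\rangle)_{t\le n}:P_n^0(\mathbf u)\le1\}$ is a symmetric convex body in $\mathbb R^n$. By summation by parts, its support function is

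$$h(\gamma)=\max_t\Big\|\sum_{s\ge t}\gamma_sx_s\Big\|_*.$$

Let $\gamma$ be standard Gaussian. The support function of $\Gamma_kL$ at any fixed unit vector has the law of $h(\gamma)$. Integration in polar coordinates therefore gives $\mathsf E\operatorname{vol}((\Gamma_kL)^\circ)=\omega_k\mathsf E[h(\gamma)^{-k}]$. By (2.5) and Jensen's inequality,

$$\mathsf E\operatorname{vol}(\Gamma_kL)\ge\frac{2^{-k}\omega_k}{\mathsf E[h(\gamma)^{-k}]}.$$

We have $Q(y)\le k+\frac12\operatorname{dist}(y,\frac k\lambda L)^2$. Keep only the $k$-th term of (2.4) and use $k!\le e\sqrt k\,(k/e)^k$. This gives

$$W\ge\frac{(2\lambda)^{-k}}{e\sqrt k\;\mathsf E[h(\gamma)^{-k}]}.$$

With $\lambda^2=n\Lambda/(4k)$, Lemma 4.1 yields

$$e^{2\sigma k/\Lambda}\ge\frac{(k/\Lambda)^{k/2}}{e\sqrt k\;\mathsf E[(h(\gamma)/\sqrt n)^{-k}]}.\tag{4.2}$$

(2) *Negative moments.* Let $B$ be a Brownian motion with covariance $\Sigma$. Keeping only the ends of cycles, we see that $h(\gamma)/\sqrt n$ stochastically dominates $M_j=\max_{i\le2^j}\|B_{i2^{-j}}\|_*$. This is a norm of a nondegenerate Gaussian vector of dimension greater than $k$, so $\mathsf EM_j^{-k}<\infty$. Since $M_j\uparrow M=\max_{t\le1}\|B_t\|_*$, we may let $j\to\infty$ and replace the expectation in (4.2) by $\mathsf EM^{-k}$.

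By scaling, $\mathsf P(M^{-2}>t)$ is the probability that $B$ stays in $K$ until time $t$. The semigroup of $B$ killed outside $K$ has norm $e^{-\Lambda t/2}$ in $L^2(K)$, and $B_1$ has a bounded density. Hence this probability is at most $Ce^{-\Lambda t/2}$, where $C$ depends only on $K$ and $\Sigma$. It follows that

$$\mathsf EM^{-k}\le C\,(k/2)!\,(2/\Lambda)^{k/2}\le Ce\sqrt k\,\big(k/(e\Lambda)\big)^{k/2}.$$

So $e^{2\sigma k/\Lambda}\ge e^{k/2}/(Ce^2k)$. Letting $k\to\infty$ gives $\sigma\ge\Lambda/4$. □

For the Euclidean norm and the Euclidean unit ball of features, denote $\sigma$ by $\sigma_d$. By scaling, the ball of radius $a$ has $\sigma=a^2\sigma_d$. In this case the factor $4$ can be almost removed.

**Lemma 4.3.** *There is an absolute constant $c>0$ such that $\sigma_d\ge d/4+cd^{1/3}$ for all $d$.*

*Proof.* Here $c$ and $C$ denote positive absolute constants. Let the features cycle $n$ times through the standard basis, with $n$ even, and use comparators that are constant on each cycle. Collect the labels of cycle $i$ in $y_i\in\mathbb R^d$. Put $z_i=y_i-y_{i-1}$, with $y_0=0$; this substitution has Jacobian one. Matrices of size $n\times n$ act on such sequences coordinatewise.

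(1) *A quadratic majorant.* For any $\kappa_i>0$, bound the $i$-th increment $w$ of the comparator by $\lambda\|w\|_2\le\|w\|_2^2/(2\kappa_i)+\lambda^2\kappa_i/2$. Minimizing the resulting quadratic function gives

$$Q(y)\le\tfrac12\langle z,(A+\operatorname{diag}\kappa_i)^{-1}z\rangle+\frac{\lambda^2}2\sum_i\kappa_i,$$

where $A$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$.

For $0<\theta\le1$ put $\kappa=2\cosh\theta-2$ and $G_{ij}=e^{-\theta|i-j|}/(2\sinh\theta)$. Then $G^{-1}$ is tridiagonal with diagonal $(e^\theta,2\cosh\theta,\dots,2\cosh\theta,e^\theta)$ and off-diagonal entries $-1$. Its determinant is $e^{n\theta}(1-e^{-2\theta})$, and $G^{-1}\succeq\kappa I$ by diagonal dominance.

Put $p=Gz$. Let $B=\operatorname{diag}b_i$, where $b_{2k}=-b_{2k-1}=\pm\frac12$ has the sign of $\|p_{2k}\|_2^2-\|p_{2k-1}\|_2^2$. Choose $\kappa_i=\kappa(1+b_i)+\mathbf 1_{\{i=1\}}$. Then

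$$A+\operatorname{diag}\kappa_i\succeq G^{-1}+\kappa B\succeq\tfrac12G^{-1}.$$

The identity $(G^{-1}+\kappa B)^{-1}=G-\kappa GBG+\kappa^2GB(G^{-1}+\kappa B)^{-1}BG$ now gives

$$Q(y)\le\tfrac12\langle z,Gz\rangle-\frac\kappa2\langle p,Bp\rangle+\kappa^2\langle Bp,GBp\rangle+\frac{\lambda^2}2(n\kappa+1).$$

Apply Jensen's inequality under the density proportional to $e^{-\langle z,Gz\rangle/2}$:

$$\ln W\ge\frac d2\ln\det G^{-1}-\frac{\lambda^2}2(n\kappa+1)+\frac\kappa2\mathsf E\langle p,Bp\rangle-\kappa^2\mathsf E\langle Bp,GBp\rangle.\tag{4.3}$$

Under this density the $d$ coordinate sequences of $p$ are independent and have the law $\mathscr N(0,G)$.

(2) *The first expectation.* The vectors $p_{2k}-p_{2k-1}$ and $p_{2k}+p_{2k-1}$ are independent. The product of their coordinate variances is $2e^{-\theta}/\sinh\theta\ge c/\theta$. Hence

$$\mathsf E\langle p,Bp\rangle=\tfrac12\sum_k\mathsf E|\langle p_{2k}-p_{2k-1},p_{2k}+p_{2k-1}\rangle|\ge cn\sqrt{d/\theta}.$$

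(3) *The second expectation.* We have $\langle Bp,GBp\rangle\le\frac14\sum_{k,l}|H_{kl}|$, where

$$H_{kl}=\sum_{i=2k-1}^{2k}\ \sum_{j=2l-1}^{2l}(-1)^{i+j}G_{ij}\langle p_i,p_j\rangle.$$

On the diagonal, $H_{kk}\ge0$ and $\mathsf EH_{kk}=2d(G_{11}^2-G_{12}^2)\le d/\theta$. For $k<l$,

$$H_{kl}=G_{2k,2l-1}\,\langle p_{2k}-e^{-\theta}p_{2k-1},\ e^{-\theta}p_{2l}-p_{2l-1}\rangle.$$

In each coordinate these two vectors have variance $e^{-\theta}\le1$, and their covariance has modulus $G_{2k,2l-1}(1-e^{-2\theta})^2\le2\theta$. So their inner product has mean at most $2d\theta$ in modulus and variance at most $2d$. Also $\sum_{l>k}G_{2k,2l-1}\le1/(4\theta^2)$. Therefore

$$\mathsf E\langle Bp,GBp\rangle\le Cn\big(d/\theta+\sqrt d/\theta^2\big).$$

(4) *Tuning.* Take $\lambda^2=d/(2\theta)$. Lemma 4.1, applied to $nd$ rounds, gives $\ln W\le n\sigma_d\theta$. Divide (4.3) by $n\theta$, use $\theta^2\le\kappa\le\theta^2+C\theta^4$, and let $n\to\infty$:

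$$\sigma_d\ge\frac d4+c\sqrt{d\theta}-C\big(d\theta^2+\sqrt d\,\theta\big).$$

For $\theta=\eta d^{-1/3}$ the right side is at least $d/4+(c\sqrt\eta-C\eta^2-C\eta)d^{1/3}$. A small absolute constant $\eta$ completes the proof. □

Fix the norm, the set $\mathscr X$ and $Y,R>0$, and set all hints to zero. Let $\mathscr R_T(P)$ be the infimum over forecasters of the largest regret under the constraints $x_t\in\mathscr X$, $|y_t|\le Y$, $\|u_t\|\le R$, $P_T(\mathbf u)\le P$. The forecaster may know all these parameters. We take it deterministic, since replacing a random prediction by its mean does not increase the expected loss.

**Theorem 4.4.** *(a) There is a forecaster, not depending on $P$ or $R$, that satisfies (3.5) with $V=\sigma Y^4T$ for every $\mathbf u$, whenever $x_t\in\mathscr X$ and $|y_t|\le Y$.*

*(b) If $T\to\infty$, $P/T\to0$ and $TP^2/\ln^3T\to\infty$, then*

$$\mathscr R_T(P)=\Big(\frac32+o(1)\Big)\big(\sigma Y^4TP^2\big)^{1/3}.$$

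*(c) We have $\beta/4\le\sigma\le\beta$. In the Euclidean case, with absolute constants $c,C>0$,*

$$\frac d4+cd^{1/3}\le\sigma_d\le\frac{j_{d/2-1}^2}d\le\frac d4+Cd^{1/3}.$$

*Proof.* Part (c) follows from Lemmas 3.2, 4.2, 4.3 and (2.2).

(1) *Backward induction.* We have $U(n,\lambda)=U_0$, where the functions $U_t$ of the history are given by $U_n=-Q$ and

$$U_{t-1}=\sup_{x_t,\tilde y_t}\ \min_z\ \max_{|y_t-\tilde y_t|\le1}\big\{\tfrac12(z-y_t)^2+U_t\big\}.$$

They are finite, since predicting the hint shows that $U_t\le(n-t)/2$.

Suppose that $U_t+\frac12\sum_{s\le t}y_s^2$ is convex in the labels, as it is for $t=n$. Then the maximum is attained at $\tilde y_t\pm1$. The minimax theorem gives

$$U_{t-1}=\sup_{x_t,\ \tilde y_t,\ |m_t|<1}\mathsf E\big[\tfrac12(\varepsilon_t-m_t)^2+U_t\big],\qquad y_t=\tilde y_t+\varepsilon_t,\tag{4.4}$$

where $\varepsilon_t$ is a sign with mean $m_t$. This formula preserves the convexity, so it holds for all $t$. It also preserves lower semicontinuity in the data and $\lambda$. Hence the unique optimal predictions are Borel functions of these variables.

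(2) *The upper bound.* Let the expert $(v,\lambda)$ play optimally in the game with parameters $(T,\lambda/Y)$, using the hints $-\langle v,x_t\rangle/Y$ and the labels $(y_t-\langle v,x_t\rangle)/Y$. After its predictions are transformed back, (4.1) gives (3.4) with $V=\sigma Y^4T$. Lemma 3.3 proves (a). In the regime of (b) the remainder in (3.5) is $O(\ln T)$, which gives the upper bound in (b).

For the lower bound we may rescale to $Y=1$. Fix $0<s<\sigma$.

(3) *A random closed path.* A *scheme* of length $n$ consists of random signs $\varepsilon_1,\dots,\varepsilon_n$ and the following objects:

- $x_t\in\mathscr X$, $\mu_t\in\mathbb R$ and $m_t\in(-1,1)$, which are functions of the earlier signs, with $m_t$ the conditional mean of $\varepsilon_t$;
- comparators $u_1,\dots,u_n$, which are functions of all the signs.

Its *gain* is

$$g=\mathsf E\sum_t\big[(\varepsilon_t-m_t)r_t-\tfrac12r_t^2\big],\qquad r_t=\langle u_t,x_t\rangle-\mu_t.$$

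Take almost optimal choices in (4.1) and (4.4), put $\mu_t=\tilde y_t+m_t$, and let $\mathbf u$ attain $Q$. We obtain a scheme and a number $\lambda$ with

$$g>\lambda\,\mathsf EP_n^0(\mathbf u)+\frac{sn}{2\lambda^2}.$$

Concatenate $2j$ independent copies, negating $(\varepsilon,m,\mu,u)$ in every second one. Translate each copy by the last comparator $w$ of the preceding copy: replace $u_t$ by $u_t+w$ and $\mu_t$ by $\mu_t+\langle w,x_t\rangle$. This multiplies $g$, $n$ and $\mathsf EP^0_n$ by $2j$.

The final comparator is a sum of $2j$ independent bounded vectors with total mean zero, so its expected norm is $O(\sqrt j)$. For large $j$ the new scheme therefore satisfies, in the same notation,

$$g>\lambda l+\frac{sn}{2\lambda^2}\ge\frac32(snl^2)^{1/3},\qquad l=\mathsf E\big[P_n^0(\mathbf u)+\|u_n\|\big].\tag{4.5}$$

Here $l>0$, since $\mathbf u=0$ would give $g\le0$. This scheme is fixed from now on.

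(4) *Changing the time scale.* For an integer $N$, replace round $t$ by a phase modelled on Wald's sequential test. Repeat the feature $x_t$, and draw independent signs $\eta_i$ with mean $m_t'=\tanh(N^{-1}\operatorname{artanh}m_t)$. Use the labels $\mu_t/N+\eta_i-m_t'$. Stop at the first time $\tau_t$ when $|\sum_i\eta_i|=N$, and let $\varepsilon_t$ be the sign of this sum. The comparator on this phase is $u_t/N$. We call the $n$ phases an *epoch*.

Reflecting a path that ends at $-N$ multiplies its probability by

$$\Big(\frac{1+m_t'}{1-m_t'}\Big)^N=\frac{1+m_t}{1-m_t}.$$

Hence, given the past, $\varepsilon_t$ has mean $m_t$ and is independent of $\tau_t$. Wald's identity gives $m_t'\,\mathsf E\tau_t=Nm_t$. Since $|m_t|\le N|m_t'|$, we get $\mathsf E\tau_t\le N^2$; for $m_t=0$ this is the usual equality for the simple random walk. Later phases depend on this one only through $\varepsilon_t$. So both relations also hold conditionally on all of $\varepsilon_1,\dots,\varepsilon_n$.

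Over an epoch, the loss of the conditional means $\mu_t/N$ exceeds the loss of the comparator by

$$Z=\sum_t\Big[\Big(\varepsilon_t-\frac{m_t'\tau_t}N\Big)r_t-\frac{\tau_tr_t^2}{2N^2}\Big].$$

The relations above show that $\mathsf EZ\ge g$. The expected length of an epoch is at most $nN^2$. Its expected path length, including the moves from and to the origin, is $l/N$.

The bound on $\mathsf E\tau_t$, applied with $2N$ in place of $N$, shows that the mean exit time from any starting point is at most $4N^2$. By the Markov property, $\mathsf P(\tau_t>8iN^2)\le2^{-i}$. Also $m_t'=O(1/N)$. Thus $Z$, the length divided by $N^2$, and the path length multiplied by $N$ have variances bounded uniformly in $N$.

The labels are bounded in modulus by $1+O(1/N)$. Divide labels and comparators by this factor. The labels become admissible, the path becomes no longer, and $Z$ changes by a factor $1-O(1/N)$.

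(5) *Repeating the epochs.* Fix $0<\epsilon<1$ and put

$$N=\Big\lceil\Big(\frac{Tl}{nP}\Big)^{1/3}\Big\rceil,\qquad k=\Big\lfloor\frac{(1-\epsilon)T}{nN^2}\Big\rfloor\sim(1-\epsilon)\Big(\frac{TP^2}{nl^2}\Big)^{1/3}.$$

Both numbers tend to infinity. Play $k$ independent epochs, followed by zero labels with the zero comparator. The expected total length of the epochs is at most $(1-\epsilon)T$, and the expected path length is at most $(1-\epsilon)P$.

By Chebyshev's inequality, with probability tending to one the epochs fit into $T$ rounds, the path length is at most $P$, and the sum of the variables $Z$ is at least $(1-\epsilon)kg$. The comparators have norm $O(1/N)$, which is eventually at most $R$.

Now fix any forecaster. Let $\zeta_i$ and $b_i$ be the deviations of the label and of the prediction from the conditional mean of the label. The forecaster improves on the conditional means by $\sum_{i\le T}(\zeta_ib_i-b_i^2/2)$. By Hoeffding's lemma the exponential of this sum has expectation at most one. So the sum exceeds $1$ with probability at most $1/e$.

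For large $T$, some admissible sequence therefore forces regret at least $(1-\epsilon)kg-1$. By (4.5),

$$\mathscr R_T(P)\ge\big((1-\epsilon)^2-o(1)\big)\,\frac32(sTP^2)^{1/3}.$$

It remains to let $\epsilon\downarrow0$ and $s\uparrow\sigma$. □

*Remark 4.5.* In the regime of part (b), the worst-case regret of the explicit ensemble of Theorem 3.4 is at most $((\beta/\sigma)^{1/3}+o(1))\,\mathscr R_T(P)$. By part (c), $(\beta/\sigma)^{1/3}$ never exceeds $4^{1/3}$. In the Euclidean setting of [15] it is $1+O(d^{-2/3})$.

## 5. Conclusion

We replaced the bound (1.1) by one of order $d\ln T+(dTP^2)^{1/3}$ with explicit constants. For every norm and compact spanning feature set, the minimax regret has an exact leading constant. A Dirichlet eigenvalue of the dual ball determines this constant within a factor $4^{1/3}$, and within $1+O(d^{-2/3})$ in the Euclidean case.

The improvement concerns regret only. Our forecasters involve $d$-dimensional integrals, and we make no claim about their running time. The algorithms of [9, 15] are efficient, and that of [9] is also proper and covers general exp-concave losses. The limit in Theorem 4.4 is taken at fixed dimension, and we obtain $\sigma$ through the variational formula (4.1) and two-sided estimates, without a closed form.
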